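# Slack variables and a sharp damping threshold in the Gauss-Newton method for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a damped Gauss-Newton method is applied to the Fischer-Burmeister equation $H=0$ of a linear complementarity problem (LCP), the slack $y=Mx+q$ may be eliminated or kept as an unknown. We show that this choice decides global convergence. Let the damping parameter be $\alpha\|H\|^\beta$ with $\alpha,\beta>0$. If the slack is kept, the residual tends to zero on every feasible monotone LCP from every starting point, and for $\beta\le2$ the iterates converge to a solution. If it is eliminated, the iterates tend to infinity from an open set of starting points on a monotone LCP of order four with a unique, nondegenerate solution. More generally, we damp the step by $\|d_x\|^2+\theta\|d_y\|^2$ and find, for both formulations, all weights $\theta$ for which the residual always tends to zero on strictly feasible monotone LCPs. With the slack eliminated, the condition is $(81+48\sqrt3)^{-1}\le\theta\le81+48\sqrt3$.

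**Keywords:** linear complementarity problem, Gauss-Newton method, Fischer-Burmeister function, slack variable, global convergence.

## 1. Introduction

Given $M\in\mathcal R^{n\times n}$ and $q\in\mathcal R^n$, the linear complementarity problem (LCP) asks for $x,y\in\mathcal R^n$ with

$$x\ge0,\quad y\ge0,\quad y=Mx+q,\quad x^Ty=0. \tag{1}$$

It is *monotone* if $x^TMx\ge0$ for all $x$. It is *feasible* if the first three conditions can be met, and *strictly feasible* if they can be met with $x,y>0$.

Damped Gauss-Newton methods (e.g., [3, 8]) turn (1) into a least squares problem by means of the Fischer-Burmeister function [5]

$$\phi(s,t):=\sqrt{s^2+t^2}-s-t. \tag{2}$$

Dong [3] gave such a method with a nonmonotone line search. The analysis in [3] concerns the $n$ equations $\phi(x_i,(Mx+q)_i)=0$, which we call the *reduced form*. The experiments there use the $2n$ equations $y-Mx-q=0$, $\phi(x_i,y_i)=0$, which we call the *slack form*. We ask whether the two versions solve the same problems.

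The existing theory does not separate them. For a monotone problem, stationary points of the merit function are solutions [7], and accumulation points of the iterates are stationary [3, 8]. Accumulation points are obtained from bounded level sets. However, all level sets are bounded only if $M$ is an $R_0$-matrix, that is, if (1) with $q=0$ has only the zero solution (see [4, Chapter 9]). Even for $n=1$, $M=0$, $q=1$, the gradient tends to zero along an unbounded sequence on which the residual does not. Unbounded stationary sequences are studied in [6]. The known remedies change the method: one adds product terms to the residual [1, 9], or uses proximal regularization and projection steps [13]. Divergence of the Gauss-Newton method has been shown for specially constructed functions [11]. To our knowledge, it was not known whether the iterates of the unmodified method can escape to infinity on a solvable monotone LCP.

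In this paper, we prove that they can in the reduced form, whereas in the slack form the residual always tends to zero. To explain the difference, we give the change in $y$ a weight $\theta$ in the damping term. Put

$$\omega_\nu:=\frac{2+\sqrt{4+2\sqrt{3\nu}}}{4},\qquad \Theta(\nu):=64\,\omega_\nu^3(3\omega_\nu-2), \tag{3}$$

so that $\Theta(\frac12)\approx131.41$, $\Theta(1)=81+48\sqrt3\approx164.14$ and $\Theta(2)\approx214.97$. We show that the residual tends to zero, for all strictly feasible monotone LCPs and all starting points, if and only if $\theta$ lies in the following interval.

| Form | Interval | Weight used in [3] |
|---|---|---|
| reduced | $[1/\Theta(1),\ \Theta(1)]$ | $\theta=0$ |
| slack | $[1/\Theta(2),\ \Theta(\frac12)]$ | $\theta=1$ |

In the interior of the interval, feasibility is enough. If $M$ is symmetric, feasibility is enough for every weight. These results assume nothing about level sets, accumulation points or nonsingularity.

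## 2. A weighted damped Gauss-Newton method

### 2.1 The two reformulations of the LCP

For $z=(x,y)\in\mathcal R^{2n}$, let $r(z):=y-Mx-q$, $\Phi_i(z):=\phi(x_i,y_i)$ and

$$H(z):=\begin{pmatrix}r(z)\\ \Phi(z)\end{pmatrix},\qquad \psi(z):=\frac12\|H(z)\|^2 .$$

The zeros of $H$ are the solutions of (1). We minimize $\psi$ over an affine space $Z$ of dimension $\sigma n$:

- in the reduced form, $\sigma=1$ and $Z=\{z:r(z)=0\}$;
- in the slack form, $\sigma=2$ and $Z=\mathcal R^{2n}$.

Let $L:=Z-Z$, and let $g(z)$ be the orthogonal projection of $\nabla\psi(z)$ onto $L$. Fix a weight $\theta$, with $\theta\ge0$ if $\sigma=1$ and $\theta>0$ if $\sigma=2$. Set

$$\langle z,z'\rangle_\theta:=x^Tx'+\theta\,y^Ty',\qquad \|z\|_\theta^2:=\langle z,z\rangle_\theta .$$

This is an inner product on $L$. Throughout, $c$ and $C$ denote positive constants that do not depend on the iteration index.

**Lemma 2.1.** (a) $|\min\{s,t\}|\le2|\phi(s,t)|$.

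(b) *Every $V\in\partial H(z)$ has the form*
$$V(e_x,e_y)=\big(e_y-Me_x,\ \mathrm{diag}(a_i)e_x+\mathrm{diag}(b_i)e_y\big),$$
*where $(a_i+1)^2+(b_i+1)^2\le1$, and $(a_i,b_i)=\nabla\phi(x_i,y_i)$ if $(x_i,y_i)\ne0$. Moreover, $a_ix_i+b_iy_i=\Phi_i$.*

(c) *The quantities $u_i:=a_i\Phi_i$ and $v_i:=b_i\Phi_i$ are globally Lipschitz functions of $z$, and $\nabla\psi=V^TH=(u-M^Tr,\ v+r)$.*

(d) *For $s>0$ and $\zeta=\sqrt{s^2+t^2}$,*
$$\phi(s,t)=-t+\frac{t^2}{\zeta+s},\qquad \phi_s(s,t)=-\frac{t^2}{\zeta(\zeta+s)},\qquad \phi_t(s,t)=-1+\frac t\zeta .$$

**Proof.** Part (a) follows from the bound $(2-\sqrt2)|\min\{s,t\}|\le|\phi(s,t)|$ of [14]. The formulas for $V$ and $\nabla\psi$ are standard [8], and the last identity in (b) is Euler's identity. The $C^1$ function $\phi^2$ is smooth off the origin and positively homogeneous of degree two. Hence its Hessian is bounded, which gives the Lipschitz property. Part (d) is a direct computation. □

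By (c), a point $z\in Z$ satisfies $g(z)=0$ exactly when

$$u+M^Tv=0,\qquad r=(1-\sigma)v. \tag{4}$$

**Lemma 2.2.** *For any finite family of affine maps on $Z$ there are $\delta,C_0>0$ with the following property. If $F$ is in the family, $z\in Z$ and $\|F(z)\|_\infty\le\delta$, then $F$ has a zero in $Z$ within distance $C_0\|F(z)\|_\infty$ of $z$.*

**Proof.** The set $F(Z)$ is closed, so a small $\delta$ excludes the maps that have no zero. For the others, apply the pseudoinverse of the linear part. □

### 2.2 The algorithm

**Algorithm GN$(\sigma,\theta)$**

**Step 1.** Fix $\alpha,\beta>0$, $\gamma\in(0,1/2)$, $\eta\in(0,1)$ and numbers $\tau_k\in[\tau,1]$, where $\tau>0$. Take $z^0\in Z$, $R_0:=\psi(z^0)$ and $k:=0$.

**Step 2.** Stop if $g(z^k)=0$. Otherwise put $H_k:=H(z^k)$ and $\mu_k:=\alpha\|H_k\|^\beta$, and take $V_k\in\partial H(z^k)$.

**Step 3.** Let $d^k$ minimize $\|H_k+V_kd\|^2+\mu_k\|d\|_\theta^2$ over $d\in L$. Equivalently,

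$$\mu_k\langle d^k,e\rangle_\theta=-(V_ke)^T(H_k+V_kd^k)\qquad\forall e\in L. \tag{5}$$

**Step 4.** Let $\lambda_k$ be the largest $\lambda\in\{1,\eta,\eta^2,\dots\}$ with

$$\psi(z^k+\lambda d^k)\le R_k+\gamma\lambda\nabla\psi(z^k)^Td^k. \tag{6}$$

**Step 5.** Put $z^{k+1}:=z^k+\lambda_kd^k$ and $R_{k+1}:=(1-\tau_k)R_k+\tau_k\psi(z^{k+1})$. Increase $k$ by one and return to Step 2.

The line search is that of [3], which is of the type introduced in [16]. The rule for $\mu_k$ is that of [3, Theorem 3.2]. With this rule, a run of Dong's method is a run of GN$(1,0)$ in the reduced form and of GN$(2,1)$ in the slack form. The next theorem adds two standard estimates to the argument of [3].

**Theorem 2.1.** *The algorithm is well defined. If the LCP is monotone and the algorithm stops, it stops at a solution. In an infinite run, $\{\psi(z^k)\}$ converges, and $\Delta_k:=\|V_kd^k\|^2+\mu_k\|d^k\|_\theta^2$ satisfies*

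$$\sum_k\lambda_k\Delta_k<\infty,\qquad \lambda_k\ge\min\{1,c\mu_k\},\qquad \|g(z^k)\|^2\le C\Delta_k. \tag{7}$$

**Proof.** Suppose that $\psi(z^k)\le R_k$ and $g(z^k)\neq0$. Then $\mu_k>0$, and (5) gives $\nabla\psi(z^k)^Td^k=-\Delta_k<0$. Since $\nabla\psi$ is Lipschitz,
$$\psi(z^k+\lambda d^k)\le R_k-\lambda\Delta_k(1-C\lambda/\mu_k).$$
So Step 4 ends with $\lambda_k\ge\min\{1,c\mu_k\}$, and $\psi(z^{k+1})\le R_{k+1}\le R_k$. By induction, the algorithm is well defined. The inequalities
$$R_k-R_{k+1}\ge\tau\big(R_k-\psi(z^{k+1})\big)\ge\tau\gamma\lambda_k\Delta_k$$
give the convergence of $\{\psi(z^k)\}$ and of the series. As $V_k$ and $\mu_k$ are bounded, (5) and the Cauchy-Schwarz inequality give $|\nabla\psi(z^k)^Te|\le C\sqrt{\Delta_k}\,\|e\|$ on $L$. This proves (7).

At a stopping point, (4) gives $u^Tv+v^TMv=0$. We have $u_iv_i\ge0$, with equality only if $\Phi_i=0$. So monotonicity forces $\Phi=0$, and then $r=0$. □

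## 3. Convergence analysis

In view of Theorem 2.1, we consider infinite runs only. We first describe how a run can fail.

Let $I,J\subseteq\{1,\dots,n\}$ be disjoint, let $P:=I\cup J$, and let $w=(w_i)_{i\in P}$ have nonzero entries. We write

$$(s_i,t_i,\theta_i,\sigma_i):=\begin{cases}(x_i,y_i,1,\sigma),&i\in I,\\ (y_i,x_i,\theta,1),&i\in J.\end{cases}$$

Let $\bar v,\bar u\in\mathcal R^n$ be $w_I$ and $w_J$, respectively, extended by zeros. Define

$$G(z):=(r(z),-t),\qquad \bar r:=(1-\sigma)\bar v,\qquad \bar G:=(\bar r,-w). \tag{8}$$

The map $G$ is affine. We also use the functions

$$S(s):=\sum_{i\in P}\frac{w_i^4}{s_i^2},\quad T(s):=-\sum_{i\in P}\frac{w_i^3}{s_i},\quad \Lambda(s):=-\sum_{i\in P}\theta_iw_is_i,\quad \ell(s):=\sum_{i\in P}\sigma_iw_is_i. \tag{9}$$

By the Cauchy-Schwarz inequality, $|T|\le\|w\|\sqrt S$.

**Lemma 3.1.** *Let the LCP be monotone and suppose that $\lim\psi(z^k)>0$. Then $h_k:=\lambda_k/\mu_k\in[c,C]$ and $\sum_k\|d^k\|^2<\infty$. Moreover, there are $I,J,w$ as above, with $P\ne\emptyset$, such that:*

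(a) *$G(z^k)\to\bar G$, $s_i^k\to+\infty$ for $i\in P$, and $\Phi_i(z^k)\to0$ for $i\notin P$;*

(b) *$\bar u=M\bar v=-M^T\bar v$;*

(c) *$\bar G$ is the point of least norm of the affine space $G(Z)$.*

**Proof.** Here $\mu_k\in[c,C]$. So (7) gives the first assertions, and also $g(z^k)\to0$.

Let $(\bar r,\bar u,\bar v)$ be any accumulation point of the bounded sequence $(r^k,u^k,v^k)$. Take a subsequence that converges to it and along which $a_i,b_i,\Phi_i$ have limits $\bar a_i,\bar b_i,\bar\Phi_i$. The accumulation point satisfies (4), and $\bar u_i\bar v_i\ge0$. By monotonicity, $\bar u_i\bar v_i=0$ for all $i$ and $\bar v^TM\bar v=0$. Hence $(M+M^T)\bar v=0$, which gives (b).

Let $I$ and $J$ be the supports of $\bar v$ and $\bar u$, and let $w_i:=\bar u_i+\bar v_i$ for $i\in P$. Since $(\bar a_i,\bar b_i)\ne0$, we have $\bar\Phi_i=0$ for $i\notin P$. For $i\in I$ we have $\bar a_i=0$, hence $\bar b_i=-1$ and $\bar\Phi_i=-w_i$. Thus, along the subsequence, $x_i^k>0$ eventually and $y_i^k/x_i^k\to0$. Lemma 2.1 (d) now gives $y_i^k\to w_i$, and so $x_i^k\to\infty$. The case $i\in J$ is symmetric. This proves (a) along the subsequence. The set $P$ is nonempty because $\lim\psi(z^k)>0$.

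Since $G(Z)$ is closed, it contains $\bar G$. Passing to the limit in $\nabla\psi(z^k)^Te\to0$ gives

$$\bar r^T(e_y-Me_x)+\bar v^Te_y+\bar u^Te_x=0\qquad\forall e\in L. \tag{10}$$

This says that $\bar G$ is orthogonal to the direction space of $G(Z)$, which proves (c).

By (c), the pair $(I,J)$ determines the accumulation point. Hence $(r^k,u^k,v^k)$ has finitely many accumulation points. Its increments tend to zero by Lemma 2.1 (c), so it converges. Therefore (a) holds for the whole sequence. □

Write $S_k,T_k,\Lambda_k,\ell_k$ for the values of (9) at $s^k$, and let $N_k:=\|z^k\|_\theta^2$. By Lemma 3.1 (b), the vector $\bar e:=(\bar v,\bar u)$ lies in $L$, and $\Lambda_k=-\langle\bar e,z^k\rangle_\theta$. The vector $-\bar e$ is a limiting form of the descent direction of Geiger and Kanzow [7]. We shall follow the angle between $z^k$ and $-\bar e$. Comparisons of radial and angular motion are familiar from the study of gradient trajectories [2, 10].

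**Lemma 3.2.** *Under the assumptions of Lemma 3.1, as $k\to\infty$,*

$$\Lambda_{k+1}-\Lambda_k=\tfrac12h_kS_k\,(1+o(1)), \tag{11}$$

$$N_{k+1}-N_k\le h_kT_k+o(\sqrt{S_k})+C\|d^k\|. \tag{12}$$

*If the LCP is feasible, then $\ell_k\ge-C$. If it is strictly feasible, then $\ell_k\ge c\sqrt{N_k}$ for large $k$.*

**Proof.** Since $\bar u=M\bar v$, the vector $V_k\bar e$ vanishes outside the rows $\Phi_i$ with $i\in P$. In these rows it equals
$$w_i\phi_s(s_i^k,t_i^k)=-\frac{w_i^3}{2(s_i^k)^2}(1+o(1)),$$
while $H_k+V_kd^k$ tends to $-w_i$. So (5) with $e=\bar e$ gives (11).

Next, apply Lemma 2.2 to the maps $z\mapsto(G(z)-\bar G,\,z_K)$, where $K$ runs over all sets of coordinates of $z$. Denote their zero sets by $Z_K$, and fix one point in each nonempty $Z_K$. Let $K(k)$ consist of those coordinates $x_i,y_i$ with $i\notin P$ whose modulus at $z^k$ is at most $\delta$. For large $k$, the set $Z_{K(k)}$ is nonempty. Let $\tilde z$ be its chosen point. It ranges over a finite set as $k$ varies.

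We drop the index $k$ and estimate $H^TV(z-\tilde z)$ row by row. The rows of $r$ contribute $r^T(r-\bar r)$.

For $i\notin P$, the row $\Phi_i$ contributes $\Phi_i(\Phi_i-a_i\tilde x_i-b_i\tilde y_i)$. Since $\min\{x_i,y_i\}\to0$, the smaller coordinate, say $y_i$, belongs to $K(k)$. If $x_i$ also does, the contribution is $\Phi_i^2$. Otherwise $x_i>\delta$, and Lemma 2.1 (a), (d) give $|a_i|\le2\Phi_i^2/\delta^2$. In both cases the contribution is at least $\Phi_i^2-C|\Phi_i|^3$, which is nonnegative for large $k$.

For $i\in P$, we have $\tilde t_i=w_i$. By Lemma 2.1 (d), the row $\Phi_i$ contributes
$$\Phi_i\big[\phi_s\cdot(s_i-\tilde s_i)+\phi_t\cdot(t_i-w_i)\big]=t_i(t_i-w_i)+\frac{w_i^3}{2s_i}+o\Big(\frac1{s_i}\Big).$$

Adding the rows, we get
$$H^TV(z-\tilde z)\ge G(z)^T(G(z)-\bar G)-\tfrac12T+o(\sqrt S).$$
By Lemma 3.1 (c), the first term on the right equals $\|G(z)-\bar G\|^2\ge0$. By Lemma 2.1 (b), the vector $V(z-\tilde z)$ is bounded. Hence (5) gives
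$$N_{k+1}-N_k=2\lambda\langle d,z-\tilde z\rangle_\theta+O(\|d\|)=-2h\,H^TV(z-\tilde z)+O(\|d\|),$$
and (12) follows.

Finally, Lemma 2.2 provides $\hat z\in Z_{K(k)}$ with $\|\hat z-z^k\|\le C$. Let $y':=M\hat x+q=\hat y+(\sigma-1)\bar v$. Since $\hat x_i\hat y_i=0$ for $i\notin P$,
$$\hat x^Ty'=\ell(\hat s)=\ell_k+O(1).$$
If $(x^\circ,y^\circ)$ is feasible, monotonicity gives
$$\hat x^Ty'\ge\hat x^Ty^\circ+(x^\circ)^Ty'-(x^\circ)^Ty^\circ .$$
The entries of $\hat x$ and $y'$ are bounded below, by Lemma 2.1 (a). So the right side is at least $-C$. If $x^\circ,y^\circ>0$, it is at least $c\|z^k\|-C$. □

The constants (3) come from the polynomials
$$Q_{A,B}(p):=p^4-p^3-A(p-1)+Bp.$$
Let $Q^*:=Q_{1/64,\,9/64}$ and $Q^\nu:=Q_{\Theta(\nu)/64,\,9\nu/64}$. Since $3\omega_\nu^2(\omega_\nu-1)^2=9\nu/64$, expansion shows that

$$Q^*(p)=\Big(p^2-\frac p2-\frac18\Big)^2,\qquad Q^\nu(p)=(p-\omega_\nu)^2\big(p^2+(2\omega_\nu-1)p+3\omega_\nu^2-2\omega_\nu\big). \tag{13}$$

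The last factor has discriminant $1+4\omega_\nu-8\omega_\nu^2<0$, because $\omega_\nu>1$. Thus both polynomials are nonnegative. The real zeros of $Q^*$ are $(1\pm\sqrt3)/4$, and the only real zero of $Q^\nu$ is $\omega_\nu$. Put
$$\theta_-:=1/\Theta(\sigma),\qquad\theta_+:=\Theta(1/\sigma).$$

**Lemma 3.3.** *If $\theta_-\le\theta\le\theta_+$, there are $A,B>0$ and $\varepsilon_0\ge0$ such that*
$$Q_{A,\sigma B}(p)\ge\varepsilon_0p^4\quad\text{and}\quad Q_{\theta A,B}(p)\ge\varepsilon_0p^4\qquad\forall p\in\mathcal R .$$
*If $\theta_-<\theta<\theta_+$, one can take $\varepsilon_0>0$.*

**Proof.** The pair $(Q^\sigma,Q^*)$ has the form $(Q_{A,\sigma B},Q_{\theta A,B})$ with $\theta=\theta_-$. The pair $(Q^*,Q^{1/\sigma})$ has this form with $\theta=\theta_+$. Convex combinations of the two pairs also have this form, and by continuity every intermediate $\theta$ occurs. Since $Q^*$ and $Q^\nu$ have no common real zero, a proper combination consists of two monic quartics that are positive on $\mathcal R$. Each is bounded below by a positive multiple of $p^4$. □

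**Theorem 3.1** (Global convergence)**.** *Let the LCP be monotone and feasible. Then GN$(\sigma,\theta)$ gives $H(z^k)\to0$ from every starting point in each of the following cases:*

(i) *$\theta_-<\theta<\theta_+$;*

(ii) *$\theta_-\le\theta\le\theta_+$ and the LCP is strictly feasible;*

(iii) *$M$ is symmetric.*

**Proof.** Suppose that $\lim\psi(z^k)>0$, so that Lemmas 3.1 and 3.2 apply. Let $k$ be large. Since $\|z^k\|\to\infty$ in $Z$, we have $\|z^k\|^2\le CN_k$, and hence $S_k\ge c/N_k$. From $\sum\|d^k\|^2<\infty$ and the Cauchy-Schwarz inequality we get $N_k\le Ck$. Thus $\sum S_k=\infty$, and (11) gives $\Lambda_k\to+\infty$. With $\kappa_k:=\Lambda_k/N_k$, we have

$$\Lambda_k^2\le CN_k,\qquad 0<\kappa_k\le CN_k^{-1/2}\le C\sqrt{S_k}. \tag{14}$$

**Part 1.** We show that, for some $\varepsilon\in(0,1)$ and all large $k$,

$$\kappa_kT_k\le(1-\varepsilon)S_k. \tag{15}$$

In cases (i) and (ii), take $A,B,\varepsilon_0$ from Lemma 3.3. In case (iii), Lemma 3.1 (b) gives $J=\emptyset$, and we take the constants that Lemma 3.3 gives for the weight $1$. In every case, $Q_{\theta_iA,\sigma_iB}(p)\ge\varepsilon_0p^4$ for all $i\in P$.

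Drop the index $k$. Evaluate this inequality at $p=-w_i/(\kappa s_i)$, multiply by $\kappa^4s_i^2$, and sum over $P$:
$$S-\kappa T-A\kappa^3\Big(\Lambda-\kappa\sum_{i\in P}\theta_is_i^2\Big)-B\kappa^3\ell\ge\varepsilon_0S .$$
The bracket is nonnegative, because $\sum\theta_is_i^2\le N$. Therefore

$$S-\kappa T\ge\varepsilon_0S+B\kappa^3\ell. \tag{16}$$

In cases (i) and (iii), we have $\varepsilon_0>0$ and $\ell\ge-C$, while $\kappa^3=o(S)$ by (14). So (15) holds.

In case (ii), only the indices with $\kappa T>S/2$ need attention. For these, $|T|\le\|w\|\sqrt S$ gives $\kappa\ge c\sqrt S$. Then $\kappa^3\ell\ge cS\sqrt{SN}\ge cS$, and (16) again gives (15).

**Part 2.** By (12), (14), (15) and the identity $1/N_k=\kappa_k/\Lambda_k$,
$$\log\frac{N_{k+1}}{N_k}\le\frac{N_{k+1}-N_k}{N_k}\le(1-\varepsilon+o(1))\frac{h_kS_k}{\Lambda_k}+\frac{C\|d^k\|}{N_k}.$$
The last term is at most $\|d^k\|^2+CN_k^{-2}$, and $N_k^{-2}=\kappa_k/(N_k\Lambda_k)=o(S_k/\Lambda_k)$. On the other hand, (11) gives
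$$\log\frac{\Lambda_{k+1}}{\Lambda_k}=\Big(\frac12+o(1)\Big)\frac{h_kS_k}{\Lambda_k}.$$
Hence, for all large $k$,
$$\log\frac{N_{k+1}}{N_k}\le(2-\varepsilon)\log\frac{\Lambda_{k+1}}{\Lambda_k}+\|d^k\|^2 .$$
Summation yields $N_k\le C\Lambda_k^{2-\varepsilon}$. Since $\Lambda_k\to\infty$, this contradicts (14). □

We now pass from the residuals to the iterates. The solution set may be unbounded and may contain degenerate solutions. The first assertion below also follows from Robinson's error bound [12]. The comparison of the step with a nearby solution follows an idea of [15].

**Theorem 3.2** (Convergence of the iterates)**.** *Let $M$ be arbitrary and suppose that $H(z^k)\to0$. Then the distance from $z^k$ to the solution set of (1) tends to zero. If $\beta\le2$, then $\{z^k\}$ converges to a solution.*

**Proof.** For a set $K$ of coordinates, let $Y_K:=\{z:r(z)=0,\ z_K=0\}$. Suppose that $z\in Z$, $z^*\in Y_K$ and $\rho>0$ have the following properties:

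- for each $i$, the set $K$ contains a coordinate attaining $\min\{x_i,y_i\}$;
- the coordinates of $z$ outside $K$ are at least $\rho$;
- $\|z-z^*\|\le\rho$.

Then $z^*$ solves (1). Moreover, for $V\in\partial H(z)$, the vector $E:=H(z)-V(z-z^*)$ satisfies

$$\|E\|\le4\|H(z)\|^2/\rho. \tag{17}$$

Indeed, $E$ vanishes in the rows of $r$, and equals $a_ix_i^*+b_iy_i^*$ in the row $\Phi_i$. This is zero if both coordinates are in $K$. If, say, $x_i$ is not in $K$, its modulus is at most $\frac{y_i^2}{2x_i^2}\cdot2x_i\le4\Phi_i^2/\rho$.

**Part 1.** Apply Lemma 2.2 to the maps $z\mapsto(r(z),z_K)$, and let $\Gamma:=\max\{4,C_0\}$. For large $k$, put $\rho_j:=2\Gamma^j\|H_k\|$. One of the intervals $(\rho_j,\rho_{j+1}]$, $0\le j\le2n$, contains no coordinate of $z^k$. Let $K$ consist of the coordinates that are at most $\rho_j$. By Lemma 2.1 (a), their moduli are at most $\rho_j$, and they include the smaller coordinate of each pair. So the three properties hold for $z^k$, some $z^*\in Y_K$ and $\rho=\rho_{j+1}$. This proves the first assertion.

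As $\rho\ge8\|H_k\|$, inequality (17) gives $\nabla\psi(z^k)^T(z^k-z^*)\ge\frac12\|H_k\|^2$. Since $\|z^k-z^*\|\le C\|H_k\|$, we get $\|g(z^k)\|\ge c\|H_k\|$. By (7),

$$\sum_k\lambda_k\|H_k\|^2<\infty. \tag{18}$$

**Part 2.** Let $\beta\le2$. Take a subsequence $\{z^m\}$ along which every coordinate has a limit in $[0,\infty]$. Let $K$ consist of the coordinates with limit zero. It meets every pair $\{x_i,y_i\}$. Fix $\rho>0$ such that all other limits exceed $3\rho$. By Lemma 2.2, for large $m$ there is $z^*=z^*(m)\in Y_K$ whose coordinates outside $K$ are at least $3\rho$, with $\|z^m-z^*(m)\|\to0$.

Suppose that $\|z^k-z^*\|\le\rho$. Then (17) holds at $z^k$. With $\hat H:=H_k+V_kd^k$, equation (5) gives
$$\mu_k\langle d^k,z^k+d^k-z^*\rangle_\theta=-(\hat H-E)^T\hat H\le\tfrac14\|E\|^2 .$$
Since $\lambda_k\le1$ and $\beta\le2$, it follows that
$$\|z^{k+1}-z^*\|_\theta^2\le\|z^k-z^*\|_\theta^2+\frac{\lambda_k\|E\|^2}{2\mu_k}\le\|z^k-z^*\|_\theta^2+C\lambda_k\|H_k\|^2,$$
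where $C$ does not depend on $m$. By (18) and induction, for large $m$ all $z^k$ with $k\ge m$ stay within distance $\rho$ of $z^*(m)$, and $\sup_{k\ge m}\|z^k-z^*(m)\|\to0$. So $\{z^k\}$ is a Cauchy sequence, and its limit is a zero of $H$. □

Since $\theta_-<1<\theta_+$ for both values of $\sigma$, we obtain the following result.

**Theorem 3.3.** *Let the LCP be monotone and feasible, and let $0<\beta\le2$. Then GN$(2,1)$, the method of [3] in the slack form, converges to a solution from every starting point. So does GN$(1,1)$, the reduced method with the damping matrix $\mu_k(I_n+M^TM)$.*

## 4. Divergence results

In this section, we show that the interval $[\theta_-,\theta_+]$ cannot be enlarged. Let $n=4$, and split the indices into two pairs $I$ and $J$. Let $D\in\mathcal R^{2\times2}$, and let $w\in\mathcal R^4$ have nonzero entries and satisfy $w_J=Dw_I$. In block form with respect to $(I,J)$, put

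$$M=\begin{pmatrix}0&-D^T\\ D&0\end{pmatrix},\qquad q_I=\sigma w_I+D^Tw_J,\qquad q_J=\mathbf 1:=(1,1)^T. \tag{19}$$

This LCP is monotone. It is the optimality system of a linear program with two variables and two constraints. We keep the notation (8) and (9).

Let $\mathcal N:=\{\xi\in\mathcal R^4:\xi_J=D\xi_I\}$. We regard $\xi\in\mathcal N$ as the vector of $L$ with $s=\xi$ and $t=0$. Then $w\in\mathcal N$, $\|\xi\|_\theta^2=\sum\theta_i\xi_i^2$ and $\Lambda(\xi)=-\langle w,\xi\rangle_\theta$. Put $\kappa(\xi):=\Lambda(\xi)/\|\xi\|_\theta^2$.

**Lemma 4.1.** *Suppose that some $\hat\xi\in\mathcal N$ satisfies*

$$\hat\xi>0,\qquad T(\hat\xi)>0,\qquad S(\hat\xi)<\kappa(\hat\xi)T(\hat\xi). \tag{20}$$

*Then, for any choice of the parameters in Step 1, there is a nonempty open subset of $Z$ from which GN$(\sigma,\theta)$, applied to (19), gives $\|H(z^k)\|\ge\|w\|/2$ for all $k$, and $ck^{1/3}\le\|z^k\|\le Ck^{1/3}$ for large $k$.*

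**Proof.** **Part 1.** We construct an invariant cone for a limiting vector field. For $\xi\in\mathcal N$ with $\xi>0$, define $X(\xi)\in\mathcal N$ by
$$\langle X(\xi),e\rangle_\theta=-\sum_i\frac{w_i^3e_i}{2\xi_i^2}\qquad\forall e\in\mathcal N .$$
Then $\langle X,\xi\rangle_\theta=T/2$ and $\langle X,w\rangle_\theta=-S/2$. So the derivative of $\Lambda(\xi)/\|\xi\|_\theta$ along $X$ is $(S-\kappa T)/(2\|\xi\|_\theta)$. Thus $X$ increases the angle between $\xi$ and $-w$ where $S<\kappa T$, and decreases it where $S>\kappa T$.

Nonzero multiples of $w$ satisfy $S=\kappa T$, so $\hat\xi$ and $w$ are linearly independent. Move from $\hat\xi$ along a straight line in the direction $w$. The angle with $-w$ increases strictly. The function $T$ also increases, since its derivative is $S$. As $T(\hat\xi)>0$, some $w_i$ is negative, so the line reaches the boundary of the positive orthant. On approaching it, $S\to\infty$, while $\kappa$ stays bounded and $T\le\|w\|\sqrt S$. Hence we meet a point $\xi'>0$ with $S>\kappa T$.

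Let $\mathcal C$ be the planar cone spanned by $\hat\xi$ and $\xi'$. On both edges $X$ points strictly into $\mathcal C$, and $\langle X,\xi\rangle_\theta>0$ on $\mathcal C\setminus\{0\}$. The field $X$ is homogeneous of degree $-2$. By compactness of the unit arc of $\mathcal C$, there is $\delta>0$ with the following property. If $\xi\in\mathcal C$, $\rho=\|\xi\|_\theta>0$, $Y\in\mathcal N$, $\|Y-\rho^2X(\xi)\|_\theta\le\delta$ and $0<h\le\delta\rho$, then

$$\xi+hY\in\mathcal C,\qquad \|\xi+hY\|_\theta\ge\rho+\delta h. \tag{21}$$

**Part 2.** We show that the algorithm follows this field. Let $\bar z$ be the point with $x_I=0$, $y_J=q_J$ and $t=w$. By (19), $\bar z\in Z$ and $G(\bar z)=\bar G$. Let $W$ be the linear part of $G$. Its kernel in $L$ is $\mathcal N$. Since $\bar u+M^T\bar v=0$ and $\bar r=(1-\sigma)\bar v$, identity (10) holds, that is, $\bar G\perp WL$.

Let $\mathcal N^\perp$ be the orthogonal complement of $\mathcal N$ in $L$ for $\langle\cdot,\cdot\rangle_\theta$. For $\varepsilon\in(0,1]$ and large $\rho_0$, define
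$$\Omega:=\{\bar z+\xi+f:\ \xi\in\mathcal C,\ \|\xi\|_\theta\ge\rho_0,\ f\in\mathcal N^\perp,\ \|f\|_\theta\le\varepsilon\}.$$
This set has nonempty interior in $Z$. The constants below do not depend on $\varepsilon$ or $\rho_0$.

Let $z\in\Omega$ and $\rho=\|\xi\|_\theta$. Then $s_i=\xi_i+O(1)\ge c\rho$ and $t_i=w_i+O(\varepsilon)$. By Lemma 2.1 (d),
$$H(z)=\bar G+Wf+O(1/\rho),\qquad V=W+O(1/\rho).$$
In particular, $\|w\|/2\le\|H(z)\|\le C$. Hence $\mu\in[c,C]$, and the solution $d$ of (5) is bounded. Write $d=d_\xi+d_f$ with $d_\xi\in\mathcal N$ and $d_f\in\mathcal N^\perp$.

Let $\mathcal A$ be the positive definite operator on $\mathcal N^\perp$ given by $\langle\mathcal Af,e\rangle_\theta=(Wf)^TWe$. Taking $e\in\mathcal N^\perp$ in (5), we get
$$d_f=-(\mathcal A+\mu)^{-1}\mathcal Af+O(1/\rho).$$
The self-adjoint operator $(\mathcal A+\mu)^{-1}\mathcal A$ has its eigenvalues in $[c,1]$. So, for every $\lambda\in(0,1]$,

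$$\|f+\lambda d_f\|_\theta\le(1-c\lambda)\varepsilon+C\lambda/\rho. \tag{22}$$

It also follows that $H+Vd=\bar G+O(\varepsilon+1/\rho)$. For $e\in\mathcal N$ we have $Ve=\big(0,(\phi_s(s_i,t_i)e_i)_i\big)$. Hence (5) and Lemma 2.1 (d) give

$$Y:=\mu\rho^2d_\xi=\rho^2X(\xi)+O(\varepsilon+1/\rho). \tag{23}$$

Choose first $\varepsilon$ small and then $\rho_0$ large. Then the right side of (22) is at most $\varepsilon$, and (21) applies to the vector (23) with $h=\lambda/(\mu\rho^2)$. Therefore $d\ne0$ and $z+\lambda d\in\Omega$ for every $\lambda\in(0,1]$. So a run that starts in $\Omega$ is infinite and stays in $\Omega$.

Along such a run, $\lambda_k\ge c$ by (7). By (21) and (23), the numbers $\|\xi^k\|_\theta^3$ increase at each step by an amount between two positive constants. This gives the stated growth. □

**Theorem 4.1** (Divergence in the reduced form)**.** *The LCP with*
$$M=\begin{pmatrix}0&0&-28&-400\\0&0&-14&-401\\28&14&0&0\\400&401&0&0\end{pmatrix},\qquad q=\begin{pmatrix}7\\206\\1\\1\end{pmatrix}$$
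*is monotone and strictly feasible. Its only solution is $x=0$, $y=q>0$. For any choice of the parameters in Step 1, there is a nonempty open set of points $x^0\in\mathcal R^4$ from which GN$(1,0)$, the method of [3] in the reduced form, gives $\|x^k\|\to\infty$ and $\|H_k\|>7$ for all $k$.*

**Proof.** Since $M$ is skew-symmetric, a solution satisfies $0=x^Ty=q^Tx$, so $x=0$. Every small $x>0$ is strictly feasible. The data have the form (19) with $\sigma=1$, $I=\{1,2\}$ and $w=(-1,1,-14,1)^T$. At $\hat\xi=(3,1,98,1601)^T\in\mathcal N$, we have $\kappa=1/5$ and
$$S=\frac19+1+4+\frac1{1601^2}<5.2,\qquad T=\frac13-1+28-\frac1{1601}>27 .$$
So (20) holds, and Lemma 4.1 applies with $\|w\|/2=\sqrt{199}/2>7$. □

This example is consistent with [3, Theorem 3.1], since these runs have no accumulation point.

**Theorem 4.2** (Sharp threshold)**.** *Fix $\sigma\in\{1,2\}$ and the parameters in Step 1. Then GN$(\sigma,\theta)$ drives the residual to zero, for every strictly feasible monotone LCP and every starting point, if and only if*
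$$1/\Theta(\sigma)\le\theta\le\Theta(1/\sigma).$$
*For every other weight, there is a strictly feasible LCP of the form (19) on which, from a nonempty open set of starting points, the iterates tend to infinity and the residual stays bounded away from zero.*

**Proof.** Sufficiency is Theorem 3.1 (ii). For necessity, we choose the notation as follows:

- if $\theta<1/\Theta(\sigma)$, let $I=\{1,2\}$, $J=\{3,4\}$, $\nu=\sigma$ and $\vartheta=\theta$;
- if $\theta>\Theta(1/\sigma)$, let $J=\{1,2\}$, $I=\{3,4\}$, $\nu=1/\sigma$ and $\vartheta=1/\theta$.

In both cases, $(\theta_i)$ is a positive multiple of $(1,1,\vartheta,\vartheta)$, $(\sigma_i)$ is a positive multiple of $(\nu,\nu,1,1)$, and $\vartheta\,\Theta(\nu)<1$.

We look for $\hat\xi_i=\sqrt{m_i}$ and $w_i=-p_i\sqrt{m_i}$. At $\hat\xi$ we then have
$$S=\sum m_ip_i^4,\qquad T=\sum m_ip_i^3,\qquad \kappa=\frac{\sum\theta_im_ip_i}{\sum\theta_im_i}.$$
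Also $\ell(\hat\xi)=-\sum\sigma_im_ip_i$ and $\ell(w)=\sum\sigma_im_ip_i^2$. These expressions extend continuously to $m_2=0$.

Start with $m_1=1$, $m_2=0$ and the zeros of the polynomials (13),
$$p_1=\omega_\nu,\qquad p_3=\frac{1+\sqrt3}4,\qquad p_4=\frac{1-\sqrt3}4 .$$
Determine $m_3$ and $m_4$ from

$$\nu p_1+m_3p_3+m_4p_4=0,\qquad \Theta(\nu)(p_1-1)+m_3(p_3-1)+m_4(p_4-1)=0. \tag{24}$$

For $\nu\in\{\frac12,1,2\}$ we have $1.13<p_1<1.25$ and $\Theta(\nu)>131$. Hence $m_3+m_4=\Theta(\nu)(p_1-1)-\nu p_1>14.5$, and
$$\frac{m_3p_3+m_4p_4}{m_3+m_4}=\frac{-\nu p_1}{m_3+m_4}\in(-0.18,0)\subset(p_4,p_3).$$
So $m_3,m_4>0$.

By (24), the identity $Q^\nu(p_1)+m_3Q^*(p_3)+m_4Q^*(p_4)=0$ reduces to $T=S>0$. Equations (24) also give $\ell(\hat\xi)=0$ and
$$\kappa-1=\frac{(p_1-1)(1-\vartheta\,\Theta(\nu))}{1+\vartheta(m_3+m_4)}>0 .$$
Thus $T>0$ and $S<\kappa T$.

Now increase $m_4$ slightly, so that these two inequalities persist and $\ell(\hat\xi)>0$. Then choose $p_2<0$ with

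$$|p_2|\,\ell(\hat\xi)>\ell(w). \tag{25}$$

Finally, take $m_2>0$ so small that $T>0$, $S<\kappa T$ and (25) remain true.

Since $p_1\ne p_2$ and $p_3\ne p_4$, the vectors $\hat\xi_I$ and $w_I$ are linearly independent. Define $D$ by $D\hat\xi_I=\hat\xi_J$ and $Dw_I=w_J$. Then $\mathcal N$ is spanned by $\hat\xi$ and $w$, condition (20) holds, and Lemma 4.1 gives divergence for the LCP (19).

It remains to prove strict feasibility. Let $\xi=c_1\hat\xi+c_2w$ be nonnegative and nonzero. Then $c_1\ge c_2p_i$ for all $i$. As the $p_i$ take both signs, $c_1>0$ and $c_2\ge-c_1/|p_2|$. By (19) and (25), $q_I^T\xi_I=\ell(\xi)>0$.

Thus $q_I$ defines a linear form that is positive on the cone $\{x_I\ge0:Dx_I\ge0\}$ away from the origin. The same is true of $q_I-\delta(\mathbf 1+D^T\mathbf 1)$ for small $\delta>0$. By Farkas' lemma, $q_I=y_I+D^Tx_J$ for some $y_I,x_J\ge\delta\mathbf 1$. Together with $x_I=\hat\xi_I$ and $y_J=\hat\xi_J+\mathbf 1$, this gives a strictly feasible point. □

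Two boundary cases are not decided here. One is $\theta=\theta_\pm$ for nonsymmetric problems that are feasible but not strictly feasible. The other is convergence to a single point when $\beta>2$ and the solution is not unique.
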